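\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem} \newtheorem{example}{Example}
\newtheorem{lemma}{Lemma} \newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ex}{\mathbf{E}}

\begin{document}
\title{On Covering Codes and the Approximation of Simple Games by Threshold Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A simple game tells us which coalitions of $n$ players win. Writing it as an intersection of threshold functions can take $2^{n-o(n)}$ functions. We ask how many are needed if a fixed fraction $\eps$ of the $2^n$ coalitions may be misclassified. Our first lower bound allows arbitrary real weights. There are games that need $2^{\Omega(n)}$ threshold functions for every $\eps<1/2$, and $2^{(1-\alpha)n}$ functions when $\eps$ is small enough in terms of $\alpha>0$. This improves the $2^{\Omega(n/\log n)}$ lower bound for approximating monotone boolean functions by DNFs with negations, addressing a question of Blais, H{\aa}stad, Servedio and Tan. For nonnegative weights and $0<\eps<1/2$, we determine the worst case to be $2^{n-n^{1/2+o(1)}}$. If the errors are moreover confined to one side, whichever side it is, the worst case is $2^{n-\Theta(\sqrt n\log n)}$. When every winning coalition must be accepted, we find the constant in this exponent. It is that of a binary covering code with an explicit radius proportional to $\sqrt n$.
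\end{abstract}

\section{Introduction}

Suppose that we need a device that looks at a coalition of agents and forecasts whether the coalition will reach its goal. If extra agents never hurt, the correct forecasts form a {\em simple game}, that is, a nonconstant monotone boolean function. A common design for the device is a list of weighted tests that must all be passed. The length of the shortest correct list is the {\em dimension} of the game~\cite{TaZw99}.

The worst-case dimension for $n$ players is $2^{n-o(n)}$. The lower bound of Olsen, Kurz and Molinero~\cite{OKM} uses error correcting codes, and the upper bound of Olsen~\cite{Olsen} uses covering codes of radius $1$. However, the lower bound rests entirely on coalitions with $\lfloor n/2\rfloor$ members, and these form a vanishing fraction of all coalitions. It says nothing about a device that may be wrong one percent of the time. Indeed, Olsen, Kurz and Molinero ask whether games of small dimension might come close to all simple games.

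In this paper, we measure closeness by the fraction $\eps$ of misclassified coalitions, and we give a negative answer. Our first lower bound holds even if the tests have negative weights, so that the device need not be monotone. It is exponential for every fixed $\eps<1/2$, and its base tends to $2$ as $\eps\to0$. Our second lower bound is for nonnegative weights, where the base is $2$ for every fixed $\eps<1/2$.

We also show what can be saved. Tolerating errors makes it possible to raise the radius in the covering approach from $1$ to the order of $\sqrt n$. This is possible even if no losing coalition may ever be accepted. For one-sided errors, this order is optimal. Table~\ref{tab} collects the bounds.

\begin{table}[ht]
\centering
\caption{Bounds on $\log_2$ of the worst-case number of threshold functions, for fixed $0<\eps<1/2$ and large $n$. The last three rows are for nonnegative weights. The constant $\rho=\rho(\eps)$ is defined in Section~\ref{sec:upper}. The constant $c(\eps)$ is positive and tends to $1$ as $\eps\to0$.}
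\label{tab}
\smallskip
\small
\begin{tabular}{|l|c|c|}
\hline
Setting & Lower bound & Upper bound\\
\hline
Real weights & $c(\eps)n$ & $n-\Omega(\sqrt n\log n)$\\
Errors on both sides & $n-O(\sqrt n\log^8 n)$ & $n-\Omega(\sqrt n\log n)$\\
All winners accepted & $n-(\frac\rho2+o(1))\sqrt n\log_2n$ & $n-(\frac\rho2-o(1))\sqrt n\log_2n$\\
All losers rejected & $n-(\frac\rho2+o(1))\sqrt n\log_2n$ & $n-(\frac\rho4-o(1))\sqrt n\log_2n$\\
\hline
\end{tabular}
\end{table}

\section{Related Work}

Let $d_n$ be the largest dimension of a game with $n$ players. Taylor and Zwicker~\cite{TaZw99} proved $d_n\le\binom n{\lfloor n/2\rfloor}$, and Olsen~\cite{Olsen} bounded $d_n$ by the size of any binary covering code of length $n$ and radius $1$. The bound $d_n\ge\frac1n\binom n{\lfloor n/2\rfloor}$ appears in~\cite{OKM} and, in the language of linear inequalities, in earlier work of Zuev and Trishin~\cite{ZT}.

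Approximation has been studied for DNFs and, dually, for CNFs. A CNF is an intersection of very special threshold functions. O'Donnell and Wimmer~\cite{OW} found a monotone function that needs DNFs of size $2^{\Omega(n/\log n)}$ for error $0.01$. Blais, H{\aa}stad, Servedio and Tan~\cite{BHST} showed that every monotone function $f$ is approximated, to any fixed positive error, by a DNF $g\le f$ of size $2^{n-\Omega(\sqrt n)}$. They asked which of these two bounds is closer to the truth for two-sided errors. They also asked for nontrivial approximators with $g\ge f$. Corollary~\ref{cor:dnf} shows that the upper bound is the closer one when the error is a small constant. Theorem~\ref{thm:onesided} gives approximators of size $2^{n-\Theta(\sqrt n\log n)}$ on both sides, which is optimal up to the constant in the exponent.

Blais and Tan~\cite{BT} used covering codes to approximate arbitrary boolean functions, for which lower bounds can be obtained by counting. Our hard games for two-sided errors have descriptions of length $2^{O(\sqrt n)}$, far shorter than those of the approximators, so we need a different method. The games are random DNFs of the type introduced by Talagrand~\cite{Tal}. Our contribution is their analysis.

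\subsection{Outline of the Paper}

Section~\ref{sec:prel} fixes the notation and lists our tools. Section~\ref{sec:first} describes the hard games and the idea behind the first lower bound, and Section~\ref{sec:details} completes its proof. The second lower bound is proved in Section~\ref{sec:second}. Section~\ref{sec:upper} contains the upper bounds and the lower bounds for one-sided errors. We end with the problems that remain.

\section{Preliminaries}
\label{sec:prel}

Asymptotic statements refer to $n\to\infty$, and we always assume that $n$ is large enough.

\subsection{Simple Games}

A {\em coalition} is a subset of $N=\{1,\dots,n\}$. We write $\mu$ for the uniform probability measure on coalitions and $\triangle$ for symmetric difference. A {\em down-set} is a family of coalitions that is closed under taking subsets. We call $x$ {\em central} if $|x|$ is within $n^{2/3}$ of $n/2$. The central coalitions have measure $1-o(1)$.

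\begin{definition}
A simple game is given by a down-set $L$ of losing coalitions with $\emptyset\in L$ and $N\notin L$. The coalitions in $W=2^N\setminus L$ are winning.
\end{definition}

The {\em threshold function} $[q;w_1,\dots,w_n]$, with real entries, accepts $x$ if $\sum_{i\in x}w_i\ge q$ and rejects $x$ otherwise. A {\em system} of size $s$ is a list of $s$ threshold functions. It rejects $x$ if at least one of them does. The {\em dimension} of a game is the least size of a system with nonnegative weights that rejects exactly $L$. If a system rejects the family $L'$, its {\em error} on the game is $\mu(L\triangle L')$.

For a nonempty family $C$ with $N\notin C$, let $\Gamma(N,C)$ be the game in which the losing coalitions are the subsets of members of $C$. Its dimension is at most $|C|$, since for each $z\in C$ we can test whether $|x\setminus z|\ge1$~\cite{TaZw99}.

\begin{definition}
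Let $d_n(\eps)$ be the least $s$ such that, for every simple game $L$ on $N$, there is a simple game $L'$ of dimension at most $s$ with $\mu(L\triangle L')\le\eps$. We write $d_n^W(\eps)$ if we also demand $L'\subseteq L$, so that all winners are accepted. We write $d_n^L(\eps)$ if we instead demand $L'\supseteq L$.
\end{definition}

\subsection{Covering Codes}

A family $C$ is a {\em covering code} of radius $R$ if every coalition $x$ satisfies $|x\triangle z|\le R$ for some $z\in C$. Let $K_{n,R}$ be the least size of such a code, and put $V_R=\sum_{i\le R}\binom ni$. Recall that $V_{\delta n}\le2^{H(\delta)n}$ for $\delta\le1/2$, where $H$ is the binary entropy function. We use the standard random construction of coverings~\cite{Cohen}.

\begin{lemma}
\label{lem:sample}
Suppose that each coalition $x$ in a family $X$ is given a family $C_x$ of at least $\kappa>0$ coalitions. Then some $C\subseteq\bigcup_xC_x$ with $|C|\le\lceil n2^n/\kappa\rceil$ meets every $C_x$.
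\end{lemma}
\begin{proof}
Draw $\lceil n2^n/\kappa\rceil$ coalitions independently from $\mu$ and keep those in $\bigcup_xC_x$. The probability that some $C_x$ is missed is at most $2^ne^{-n}<1$.
\end{proof}

In particular, $2^n/V_R\le K_{n,R}\le\lceil n2^n/V_R\rceil$. For fixed $\rho>0$ this gives
\begin{equation}
\label{eq:K}
\log_2K_{n,\lfloor\rho\sqrt n\rfloor}=n-\left(\frac\rho2+o(1)\right)\sqrt n\log_2n\enspace.
\end{equation}

\subsection{Probabilistic Tools}

\begin{lemma}
\label{lem:max}
Consider at most $n2^n$ random variables $Y_i$. Suppose that each is a sum of independent terms with values in $\{-1,0,1\}$, and that its expected number of nonzero terms is at most $v$. For $0<\tau\le1$ we have
$$\Ex\max_i|Y_i-\Ex Y_i|\le\tau v+n/\tau\enspace.$$
\end{lemma}
\begin{proof}
Each term $\xi$ satisfies $\Ex e^{\pm\tau\xi}\le1\pm\tau\Ex\xi+\tau^2\Ex\xi^2$, so $\Ex e^{\pm\tau(Y_i-\Ex Y_i)}\le e^{\tau^2v}$. Sum over $i$ and both signs, apply Jensen's inequality, and use $\ln(2n2^n)\le n$.
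\end{proof}

We also use three published results.
\begin{itemize}
\item[(T1)] There are at most $2^{n^2}$ different threshold functions on $N$~\cite{Muroga}.
\item[(T2)] For a system of size at most $s$, where $s\ge2$, a uniform coalition $x$ and a uniform player $i$, the probability that $x$ and $x\triangle\{i\}$ are classified differently is $O(\sqrt{(\log s)/n})$. This is a theorem of Kane~\cite{Kane}.
\item[(T3)] Let $X_1,\dots,X_m$ be independent random variables with finitely many values, and let $\sigma_1,\dots,\sigma_m$ be further independent uniform signs. If $f$ ranges over a bounded class of real functions, then
$$\Ex\sup_f\Big|\sum_r\big(|f(X_r)|-\Ex|f(X_r)|\big)\Big|\le4\,\Ex\sup_f\Big|\sum_r\sigma_rf(X_r)\Big|\enspace.$$
This is symmetrization followed by contraction \cite[Lemma 6.3 and Theorem 4.12]{LT}.
\end{itemize}

\section{The First Lower Bound}
\label{sec:first}

We show that a small system cannot reject many losing coalitions without also rejecting winning coalitions close to them. This section sets up the comparison.

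\subsection{The Game}

Put
$$k=2\lfloor\sqrt n/\ln^4n\rfloor,\qquad m=\lfloor2^k\ln2\rfloor,\qquad\lambda=m2^{-k}=\ln2-o(1)\enspace.$$
Choose $k$-subsets $T_1,\dots,T_m$ of $N$ independently and uniformly. We call them {\em teams}. Let $\nu(x)$ be the number of indices $r$ with $T_r\subseteq x$. A coalition $x$ wins if $\nu(x)\ge1$.

\subsection{The Experiment}

Fix the teams. Choose a uniform index $r$, put $T=T_r$, and let $y$ be a uniform coalition containing $T$. Order $T$ uniformly at random, and let $x_\ell$ be $y$ without the first $\ell$ members of $T$. We write $\PP$ and $\EE$ for this experiment. With $M_\ell=\lambda\binom k\ell$, we have
\begin{equation}
\label{eq:law}
\PP(y=z)=\frac{\nu(z)}{\lambda2^n},\qquad
\PP(\text{index $r$ is chosen},\ x_\ell=x)=\frac{\mathbf1[\,|T_r\setminus x|=\ell\,]}{M_\ell2^n}\enspace.
\end{equation}

In the {\em fresh} experiment, written $\PP^*$ and $\EE^*$, the set $T$ is instead a uniform $k$-subset of $N$. Thus $\PP^*$ is the average of $\PP$ over the choice of teams. Under $\PP^*$ and given $x_\ell$, the missing players form a uniform sequence of $\ell$ distinct players outside $x_\ell$. Moreover, the law of $x_\ell$ is invariant under permutations of $N$, and $|x_\ell|$ is distributed as $k-\ell+\mathrm{Bin}(n-k,1/2)$. Shifting this binomial law by $1$ moves it by at most $1/\sqrt{n-k}$ in total variation. Under $\PP^*$ we therefore have
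\begin{equation}
\label{eq:tv}
d_{\rm TV}(x_\ell,x_{\ell'})\le\frac{|\ell-\ell'|}{\sqrt{n-k}},\qquad d_{\rm TV}(x_\ell,\mu)\le\frac k{\sqrt{n-k}}=o(1)\enspace.
\end{equation}

\subsection{The Key Idea}

Passing from $x_\ell$ to $y$ usually completes exactly one team. If a system tends to go on rejecting when this happens, the following lemma forces a large error. For a family $L'$, we write $p_i=\mu(\{x\in L':\nu(x)=i\})$.

\begin{lemma}
\label{lem:key}
Let $0\le\theta\le1$ and $\zeta\ge0$. If $p_i\ge\theta\lambda p_{i-1}/i-\zeta$ for $1\le i\le i_0$, then
$$\mu(L\triangle L')\ge\mu(L)-1+\sum_{i=1}^{i_0}\frac{(\theta\lambda)^i}{i!}-i_0^2\zeta\enspace.$$
\end{lemma}
\begin{proof}
Induction gives $p_i\ge p_0(\theta\lambda)^i/i!-i\zeta$. The error is at least $\mu(L)-p_0+\sum_{i=1}^{i_0}p_i$. The claim follows because $p_0\le1$ and the sum in the statement is at most $e^\lambda-1\le1$.
\end{proof}

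The difficulty is that the system is chosen after the teams and may have room to store all of them. We will extract from the system just one set of players for each coalition $x$. This is $n$ bits of information, whereas $M_3=n^{3/2-o(1)}$ teams, on average, lack exactly three members in $x$. One set cannot be adapted to all those teams.

\section{Technical Details for the First Lower Bound}
\label{sec:details}

We begin by comparing the two experiments.

\begin{lemma}
\label{lem:good}
With probability $1-o(1)$, the teams have the following properties.
\begin{itemize}
\item[(G1)] With $\PP$-probability $1-o(1)$, we have $\nu(x_\ell)=\nu(y)-1$ for all $\ell\ge1$.
\item[(G2)] Let $\ell\in\{3,k/2\}$, and let $\mathcal E(x,F,t)$ be the event that $x_\ell=x$ and $|(T\setminus x)\cap F|\ge t$. Then
$$\sum_{x\subseteq N}\ \max_{F\subseteq N,\ 0\le t\le k}\big|\PP(\mathcal E(x,F,t))-\PP^*(\mathcal E(x,F,t))\big|=o(1)\enspace.$$
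\end{itemize}
Moreover, every event of probability $1-o(1)$ contains a choice of teams with
\begin{itemize}
\item[(G3)] $\mu(L)\ge1/2-o(1)$.
\end{itemize}
\end{lemma}
\begin{proof}
The equalities in (G1) hold unless another team lies inside $y$ and meets $T$. Let $X$ be the size of the intersection of two independent teams. Averaged over the teams, the probability of failure is at most
$$\lambda\,\Ex\big[2^X\mathbf1[X\ge1]\big]\le2\lambda(\Ex2^X-1)\le2\lambda\big((1+k/n)^k-1\big)=o(1)\enspace.$$
Here we used $\Ex2^X=\sum_i\binom ki^2/\binom ni$.

For (G2), let $v_\ell(x)$ be the expected number of indices $r$ with $|T_r\setminus x|=\ell$. Its average over $x$ is $M_\ell$. By (\ref{eq:law}), the quantity $M_\ell2^n\PP(\mathcal E(x,F,t))$ is a binomial random variable with mean $M_\ell2^n\PP^*(\mathcal E(x,F,t))\le v_\ell(x)$. Lemma~\ref{lem:max} bounds the expectation of the sum in (G2) by $\tau+n/(\tau M_\ell)$. This is $o(1)$ for $\tau=n^{-0.2}$, since $M_\ell\ge n^{1.4}$. Markov's inequality now gives (G1) and (G2).

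Finally, Jensen's inequality gives $\Ex\mu(L)\ge(1-2^{-k})^m\ge1/2-o(1)$. Conditioning on an event of probability $1-o(1)$ changes this expectation by $o(1)$.
\end{proof}

By (\ref{eq:tv}) and the case $t=0$ of (G2), both $x_3$ and $x_{k/2}$ are within $o(1)$ of uniform under $\PP$.

We next look at a single threshold function. Fix an order of the players by nonincreasing $|w_i|$. Call player $i$ a {\em lever} at $x$ if either $i\in x$ and $w_i\ge0$, or $i\notin x$ and $w_i<0$. Changing the membership of a lever lowers the total weight by $|w_i|$. We call $x$ {\em $(a,b)$-flexible} if there are a set $Q$ of $a$ levers and a set $F$ of $b$ players outside $x$ such that all of $Q$ precedes all of $F$.

\begin{example}
The function $[8;5,-4,3,2,1,1]$ rejects $x=\{1,4\}$. This coalition is $(2,3)$-flexible with $Q=\{1,2\}$ and $F=\{3,5,6\}$. If player $3$ joins and we use lever $2$, we obtain $\{1,2,3,4\}$, which is still rejected.
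\end{example}

\begin{lemma}
\label{lem:flex}
For any threshold function, at most $(n+1)V_aV_b$ coalitions fail to be $(a,b)$-flexible. If $x$ is flexible and rejected, then $(x\cup S)\triangle I$ is rejected for all $S\subseteq F$ and $I\subseteq Q$ with $|I|\ge|S|$.
\end{lemma}
\begin{proof}
Let $t$ be the position of the $a$-th lever at $x$, or $n$ if there are fewer levers. If $x$ is not flexible, fewer than $b$ of the players after position $t$ are outside $x$. The coalition is determined by these players, by $t$, and by the at most $a$ levers up to position $t$. For the second claim, the weight changes by at most $\sum_{i\in S}|w_i|-\sum_{i\in I}|w_i|\le0$.
\end{proof}

We can now state the first lower bound.

\begin{theorem}
\label{thm:first}
There are simple games $\Gamma_n$, with $n$ players and at most $2^{\sqrt n}$ minimal winning coalitions, for which the following holds for systems with arbitrary real weights.
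\begin{itemize}
\item[(a)] For fixed $0<\delta\le1/2$ and large $n$, every system of size at most $2^{(1-3H(\delta))n}$ has error greater than $\delta^6$ on $\Gamma_n$.
\item[(b)] For every fixed $\eps<1/2$ there is a $c>0$ such that, for large $n$, every system of size at most $2^{cn}$ has error greater than $\eps$ on $\Gamma_n$.
\end{itemize}
\end{theorem}
\begin{proof}
Take teams satisfying (G1)--(G3). Fix $0<\eta,\delta\le1/2$, and consider a system of size at most $2^{(1-H(\delta)-2H(\eta))n}$ that rejects the family $L'$. All $o(1)$ terms below are uniform over such systems.

Let $A$ consist of the coalitions that are $(\lfloor\eta n\rfloor,\lfloor\delta n\rfloor)$-flexible for some function in the system that rejects them. Lemma~\ref{lem:flex} gives $\mu(L'\setminus A)\le(n+1)2^{-H(\eta)n}=o(1)$. For each $x\in A$, fix the corresponding sets $Q(x)$ and $F(x)$. Let $I$ be a uniform $3$-subset of $N$, and put
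$$D=\{z:\Pr\nolimits_I(z\triangle I\in L')\ge\eta^3/2\}\enspace.$$
We have $I\subseteq Q(x)$ with probability $\eta^3-o(1)$. By Lemma~\ref{lem:flex}, $x\cup S\in D$ for all $x\in A$ and all $3$-subsets $S$ of $F(x)$.

In the fresh experiment, given a central $x_3\in A$, we have $T\setminus x_3\subseteq F(x_3)$ with probability $(2\delta)^3+o(1)$. We use (\ref{eq:law}), then (G1), and then (G2) with (\ref{eq:tv}). For each fixed $i\ge1$ this gives
\begin{align}
\frac i\lambda\,\mu(D\cap\{\nu=i\})&=\PP(y\in D,\ \nu(y)=i)\notag\\
&\ge\PP\big(x_3\in A,\ \nu(x_3)=i-1,\ T\setminus x_3\subseteq F(x_3)\big)-o(1)\notag\\
&\ge(2\delta)^3p_{i-1}-o(1)\enspace.\label{eq:transfer}
\end{align}

(a) Take $\eta=\delta$ and suppose that the error is at most $\delta^6\le1/64$. Then $p_0\ge31/64-o(1)$ by (G3). The case $i=1$ of (\ref{eq:transfer}) gives $\mu(D\cap W)\ge8\lambda\delta^3p_0-o(1)$. If $z$ wins, then $z\triangle I$ loses with probability at most $3k/n$, because $I$ must meet a fixed team inside $z$. If $z$ is uniform, so is $z\triangle I$. Hence
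$$\mu(L'\cap W)\ge\left(\frac{\delta^3}2-\frac{3k}n\right)\mu(D\cap W)\ge4\lambda p_0\delta^6-o(1)\ge1.3\,\delta^6\enspace,$$
a contradiction.

(b) Since $\sum_{i\ge1}(\ln2)^i/i!=1$, we can choose $i_0$ and $\delta<1/2$ with
$$\sum_{i=1}^{i_0}\frac{((2\delta)^3\ln2)^i}{i!}>\frac12+\eps\enspace.$$
Next choose $\eta$ with $H(\delta)+2H(\eta)<1$, and let $0<c\le1-H(\delta)-2H(\eta)$. Suppose that the system has size at most $2^{cn}$. Applying (T2) three times, a uniform $z$ and $z\triangle I$ are classified differently with probability $O(\sqrt c)$. Thus $\mu(D\setminus L')=O(\sqrt c/\eta^3)$. By (\ref{eq:transfer}), Lemma~\ref{lem:key} applies with $\theta=(2\delta)^3$ and $\zeta=O(\sqrt c/\eta^3)+o(1)$. If $c$ is small enough, the lemma and (G3) show that the error exceeds $\eps$.
\end{proof}

A clause, with or without negations, is a threshold function. Passing to the dual game turns CNFs into DNFs, so we obtain the following.

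\begin{corollary}
\label{cor:dnf}
For every $\alpha>0$ there is an $\eps>0$ with the following property. For large $n$, some monotone function of $n$ variables differs from every DNF with at most $2^{(1-\alpha)n}$ terms on more than $\eps2^n$ inputs, even if negations are allowed.
\end{corollary}

\section{The Second Lower Bound}
\label{sec:second}

The factor $(2\delta)^3$ in (\ref{eq:transfer}) is the chance that the missing players belong to $F$. For nonnegative weights we can avoid this loss. We start with half of the team missing, so that even a small set $F$ contains several missing players. We reserve some of these and let the others return first. Monotonicity will ensure that the reserved players can usually still be added at the end.

In this section we put
$$R=\lceil\sqrt n\ln^7n\rceil,\qquad j=\lceil16\log_2n\rceil,\qquad\Lambda=kR/n=(2+o(1))\ln^3n\enspace.$$
For an $R$-set $F$, let $u_F$ be the uniform distribution on the $j$-subsets of $F$. An {\em assignment} $\pi$ gives each coalition $x$ a convex combination $\pi_x$ of these distributions and the zero function. In both experiments we define, for $j\le\ell\le k/2$,
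$$S=y\setminus x_j,\qquad B=\binom{n-|y|+j}j,\qquad Z_\ell=B\,\pi_{x_\ell}(S)\enspace.$$
Thus $S$ is the reserved set. The other players will return in batches.

\begin{lemma}
\label{lem:step}
With probability $1-o(1)$, the teams have the following property.
\begin{itemize}
\item[(G4)] For every assignment, every $j<\ell\le k/2$ and $g=\lfloor\ell/j\rfloor$,
$$\EE|Z_\ell-Z_{\ell-g}|\le\EE^*|Z_\ell-Z_{\ell-g}|+1/n\enspace.$$
\end{itemize}
\end{lemma}
\begin{proof}
Fix $\ell$ and note that $\ell-g\ge j$. Put $U=\binom nj/\binom Rj\le(ek/\Lambda)^j$. We have $\binom k\ell\ge(k/\ell)^j2^{\ell-j}$ and $\Lambda\ge4ej$. Since $t\le2\cdot2^{t/2}$ for all $t$, we get
\begin{equation}
\label{eq:many}
\frac{M_\ell}U\ge\lambda\left(\frac{2j}\ell\right)^j2^\ell\ge\lambda2^{\ell/2}\ge\frac{n^{8g}}2\enspace.
\end{equation}

Fix $x$ with $|x|\le n-\ell$. On the event $x_\ell=x$, we have $B=\binom{n-|x|-\ell+j}j\le\binom{n-|x|}j$. Give each team an independent random order. If $|T_r\setminus x|=\ell$, let $S_r$ be the first $j$ members of $T_r\setminus x$ and $A_r$ the last $g$ members. Define
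$$f_\pi(T_r)=B\big(\pi_x(S_r)-\pi_{x\cup A_r}(S_r)\big)$$
for these ordered teams, and $f_\pi(T_r)=0$ for the others. By (\ref{eq:law}), the event $x_\ell=x$ contributes to $\EE|Z_\ell-Z_{\ell-g}|$ the average over the orders of $\sum_r|f_\pi(T_r)|/(M_\ell2^n)$. For fixed $\pi$, averaging over the teams as well gives the contribution to $\EE^*|Z_\ell-Z_{\ell-g}|$. By Jensen's inequality and (T3), the expected supremum over $\pi$ of the absolute difference between the two contributions is at most
\begin{equation}
\label{eq:rad}
\frac4{M_\ell2^n}\,\Ex\sup_\pi\Big|\sum_r\sigma_rf_\pi(T_r)\Big|\enspace.
\end{equation}

Split the signed sum into at most $2n^g$ parts, one involving $\pi_x$ and one for each possible value of $A_r$. Each part is linear in a single function $\pi_z$, so its absolute value is maximized at some $u_F$. There it equals $B/\binom Rj$ times the absolute value of a sum of independent mean-zero terms in $\{-1,0,1\}$. A term is nonzero only if $S_r\subseteq F$. The expected number of nonzero terms is therefore at most $v_\ell(x)\binom Rj/B$, with $v_\ell(x)$ as in the proof of Lemma~\ref{lem:good}. By Lemma~\ref{lem:max}, each part has expected supremum at most $\tau v_\ell(x)+Un/\tau$.

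Take $\tau=n^{-g-2}$ and sum (\ref{eq:rad}) over $x$. By (\ref{eq:many}), the result is at most
$$8n^g\left(\tau+\frac{Un}{\tau M_\ell}\right)\le8n^{-2}+16n^{3-6g}\le24n^{-2}\enspace.$$
Markov's inequality and a union bound over the fewer than $\sqrt n$ values of $\ell$ complete the proof.
\end{proof}

Given a down-set $D$, let $\mathcal F(x)$ consist of the $R$-sets $F\subseteq N\setminus x$ such that adding any $j$ members of $F$ to $x$ gives a member of $D$. The property we need is that $x\subseteq x'$ implies $\mathcal F(x')\subseteq\mathcal F(x)$.

\begin{lemma}
\label{lem:core}
If the teams satisfy (G2) and (G4), then
$$\PP\big(\mathcal F(x_{k/2})\ne\emptyset\text{ and }y\notin D\big)=o(1)$$
uniformly over all down-sets $D$.
\end{lemma}
\begin{proof}
If $\mathcal F(x)\ne\emptyset$, let $\pi_x$ be the distribution of largest entropy in the convex hull of $\{u_F:F\in\mathcal F(x)\}$. Let $h(x)\in[0,j\ln n]$ be its entropy in nats. If $\mathcal F(x)=\emptyset$, put $\pi_x=0$ and $h(x)=-1$.

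{\em Step 1: The assignment changes slowly.} We claim that
\begin{equation}
\label{eq:pinsker}
\|\pi_x-\pi_{x'}\|_1^2\le2(h(x)-h(x'))\qquad\text{for }x\subseteq x'\enspace.
\end{equation}
This is immediate if $\mathcal F(x')=\emptyset$. Otherwise we use the information projection argument of Csisz\'ar~\cite{Csiszar}. The entropy cannot increase when we move from $\pi_x$ towards $\pi_{x'}$. Taking the derivative gives $\sum\pi_{x'}\ln(1/\pi_x)\le h(x)$, where the sum is over all $j$-sets. So the relative entropy of $\pi_{x'}$ with respect to $\pi_x$ is at most $h(x)-h(x')$, and Pinsker's inequality gives (\ref{eq:pinsker}).

{\em Step 2: The variables $Z_{k/2}$ and $Z_j$ are close.} Let $j<\ell\le k/2$ and $g=\lfloor\ell/j\rfloor$. In the fresh experiment, given $x_\ell$ and $x_{\ell-g}$, the set $S$ is uniform among the $j$-subsets of $N\setminus x_{\ell-g}$. There are at least $B$ of these. By (\ref{eq:pinsker}), the Cauchy--Schwarz inequality and (\ref{eq:tv}),
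$$\EE^*|Z_\ell-Z_{\ell-g}|\le\EE^*\|\pi_{x_\ell}-\pi_{x_{\ell-g}}\|_1\le\left(\frac{2(j\ln n+1)\,g}{\sqrt{n-k}}\right)^{1/2}\enspace.$$
Start with $\ell=k/2$ and repeat the move $\ell\mapsto\ell-g$ until $\ell=j$. Since $g\ge\ell/(2j)$, we have $\sqrt g\le\sum_{t=\ell-g+1}^\ell\sqrt{2j/t}$. The values $\sqrt g$ therefore sum to at most $2\sqrt{jk}$. Now (G4) gives
\begin{equation}
\label{eq:close}
\EE|Z_{k/2}-Z_j|=O\left(\Big(\frac{j^2k\ln n}{\sqrt n}\Big)^{1/2}+\frac kn\right)=o(1)\enspace.
\end{equation}

{\em Step 3: There are enough sets to reserve.} Write $x=x_{k/2}$ and $Z=\EE[Z_{k/2}\mid x,T]$. Given $x$ and $T$, the set $S$ is a uniform $j$-subset of $T\setminus x$. If $\mathcal F(x)\ne\emptyset$, write $\pi_x=\sum_{F\in\mathcal F(x)}c_Fu_F$, with convex coefficients that depend only on $x$. Then $Z=\sum_Fc_FZ^F$, where
$$Z^F=\frac{B\binom{|T\cap F|}j}{\binom{k/2}j\binom Rj}\enspace.$$
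Put $t=\lceil\Lambda-\ln^{7/4}n\rceil$. If $x$ is central and $|T\cap F|\ge t$, then
$$Z^F\ge\left(\frac{(n-|y|)(t-j)}{kR/2}\right)^j=\big(1-O(\ln^{-5/4}n)\big)^j=1-o(1)\enspace.$$
In the fresh experiment, given a central $x$, the number $|T\cap F|$ is hypergeometric with mean $\Lambda+o(1)$ and variance at most its mean. By Chebyshev's inequality, it is below $t$ with probability $O(\ln^{-1/2}n)$, for every $R$-set $F\subseteq N\setminus x$. Property (G2) transfers this estimate to $\PP$ with total error $o(1)$, because its maximum over $F$ is taken separately for each $x$. Since $(1-Z)_+\le\sum_Fc_F(1-Z^F)_+$, we conclude that
\begin{equation}
\label{eq:start}
\EE\big[\mathbf1[\mathcal F(x)\ne\emptyset]\,(1-Z)_+\big]=o(1)\enspace.
\end{equation}

{\em Step 4: Conclusion.} If $Z_j>0$, then $S$ lies in a member of $\mathcal F(x_j)$, and so $y=x_j\cup S\in D$. Also, $y$ is determined by $x$ and $T$. Using $1\le Z+(1-Z)_+$ and (\ref{eq:start}), the probability in the lemma is at most
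$$\EE\big[Z_{k/2}\mathbf1[y\notin D]\big]+o(1)\le\EE|Z_{k/2}-Z_j|+o(1)\enspace.$$
This is $o(1)$ by (\ref{eq:close}).
\end{proof}

\begin{theorem}
\label{thm:second}
The games $\Gamma_n$ of Theorem~\ref{thm:first} can be chosen so that every system with nonnegative weights and size at most
$$2^n/n^{2R+2}=2^{n-\Theta(\sqrt n\log^8n)},\qquad R=\lceil\sqrt n\ln^7n\rceil\enspace,$$
has error at least $1/2-o(1)$ on $\Gamma_n$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:good} and~\ref{lem:step}, we can take teams satisfying (G1)--(G4). The family $L'$ rejected by the system is a down-set. Let $A$ consist of the coalitions that are $(R,R)$-flexible for some function in the system that rejects them. Since $V_R\le n^R$, Lemma~\ref{lem:flex} gives $\mu(L'\setminus A)=o(1)$.

Let $I$ contain each player independently with probability $\gamma=2j/R$, and put
$$D=\{z:\Pr\nolimits_I(z\setminus I\in L')\ge1-1/n\}\enspace.$$
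This is a down-set containing $L'$. For uniform $z$, the coalition $z\setminus I$ contains each player independently with probability $(1-\gamma)/2$. Its law is within $O(\gamma\sqrt n)=o(1)$ of $\mu$ in total variation. Hence $(1-1/n)\mu(D)\le\mu(L')+o(1)$, and so $\mu(D\setminus L')=o(1)$.

Let $x\in A$, with its sets $Q$ and $F$. As the weights are nonnegative, $Q\subseteq x$. By the Chernoff bound, $|I\cap Q|<j$ has probability at most $e^{-j/4}\le1/n$. Lemma~\ref{lem:flex} and the fact that $L'$ is a down-set now show that $F\in\mathcal F(x)$. For each fixed $i\ge1$, equation (\ref{eq:law}), Lemma~\ref{lem:core} and (G1) give
$$\frac i\lambda\,\mu(D\cap\{\nu=i\})\ge\PP\big(x_{k/2}\in A,\ \nu(x_{k/2})=i-1\big)-o(1)\ge p_{i-1}-o(1)\enspace.$$
So Lemma~\ref{lem:key} applies with $\theta=1$, with $\zeta=o(1)$ and with any fixed $i_0$. Use (G3), and let $i_0$ tend to infinity after $n$.
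\end{proof}

\section{The Upper Bounds}
\label{sec:upper}

We now return to the covering approach of~\cite{Olsen}, with a larger radius. In this section $R$ is a free parameter. Let $\beta_R$ be the measure of the $R$ middle layers of $2^N$. For $0<\eps<1$, define
$$\rho(\eps)=\Phi^{-1}\left(\frac{1+\eps}2\right)\enspace,$$
where $\Phi$ is the standard normal distribution function. By the central limit theorem, $\beta_R\to\eps$ when $R/\sqrt n\to\rho(\eps)$.

\begin{lemma}
\label{lem:chain}
Let $x$ be uniform. Obtain $x'$ either by adding $R$ random nonmembers or by removing $R$ random members, taking all of them if there are fewer. In either case, and in any simple game, $x$ and $x'$ have different outcomes with probability at most $\beta_R$.
\end{lemma}
\begin{proof}
We can generate $x$ and $x'$ on a uniform maximal chain, choosing $|x|$ independently of the chain. On each chain the outcomes differ for at most $R$ values of $|x|$.
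\end{proof}

\begin{theorem}
\label{thm:onesided}
Fix $0<\eps<1$ and let $\rho=\rho(\eps)$. Then
$$\log_2d_n^W(\eps)=n-\left(\frac\rho2+o(1)\right)\sqrt n\log_2n$$
and
$$n-\left(\frac\rho2+o(1)\right)\sqrt n\log_2n\le\log_2d_n^L(\eps)\le n-\left(\frac\rho4-o(1)\right)\sqrt n\log_2n\enspace.$$
The upper bounds are achieved by games of the form $\Gamma(N,C)$. The lower bounds also hold for systems with arbitrary real weights.
\end{theorem}
\begin{proof}
For both upper bounds, take $R=\lfloor\rho'\sqrt n\rfloor$ with a fixed $0<\rho'<\rho$. Then $\beta_R$ tends to a limit below $\eps$. Put $G=\binom{\lceil n/4\rceil}R$, so that $\log_2G=(\rho'/2+o(1))\sqrt n\log_2n$. In the end we let $\rho'$ tend to $\rho$.

{\em Accepting all winners.} Let $X$ consist of the losing $x$ with $|x|\le2n/3$ for which at least a fraction $1/n$ of the supersets of size $|x|+R$ are losing. By Lemma~\ref{lem:chain},
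$$\mu(L\setminus X)\le\frac{\beta_R}{1-1/n}+o(1)\le\eps\enspace.$$
Each $x\in X$ has at least $G/n$ losing supersets. Lemma~\ref{lem:sample} gives a family $C\subseteq L$ of size $O(n^22^n/G)$ that contains a superset of every $x\in X$. We use the game $\Gamma(N,C\cup\{\emptyset\})$.

{\em Rejecting all losers.} Order $N$ uniformly at random. Let $\phi(x)$ be $x$ without its first $R$ members, or $\emptyset$ if $|x|<R$. The map $\phi$ preserves inclusion, so $D=\{x:\phi(x)\in L\}$ is a down-set containing $L$. Lemma~\ref{lem:chain} gives $\Ex\mu(D\setminus L)\le\beta_R$. Call a losing coalition {\em poor} if it has fewer than $\sqrt G$ supersets in $D\setminus\{N\}$. We show that poor coalitions are rare.

Let $x$ be uniform, and put $z=\phi(x)$ and $I=x\setminus z$. Let $P$ consist of the players outside $x$ that precede the last member of $I$. Except with probability $e^{-\Omega(n)}$, we have $|x|\le2n/3$ and $x$ has more than $R$ members among the first $n/12$ players. We may therefore assume that $z\ne\emptyset$ and $|z\cup P|\le3n/4$. Given $z$ and $P$, symmetry shows that $I$ is uniform among the $R$-subsets of $N\setminus(z\cup P)$. There are at least $G$ such subsets.

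Let $\mathcal J$ consist of those subsets $J$ for which $z\cup J$ loses. If $x$ loses, then $I\in\mathcal J$. For every $J\in\mathcal J$, the first $R$ members of $x\cup J$ still form $I$, so $\phi(x\cup J)\subseteq z\cup J$. Thus $x\cup J\in D\setminus\{N\}$. Each such superset arises from at most $2^R$ sets $J$. If $x$ is poor, we must therefore have $|\mathcal J|<2^R\sqrt G$ and $I\in\mathcal J$. Since $\mathcal J$ depends only on $z$ and $P$, the probability that $x$ is poor is at most $2^R/\sqrt G+e^{-\Omega(n)}$.

By Markov's inequality, $\mu(D\setminus L)\le\eps$ with probability bounded away from $0$. With probability at least $1-1/n$, there are $O(n2^{n+R}/\sqrt G)$ poor coalitions. Fix an order with both properties. Lemma~\ref{lem:sample} gives $O(n2^n/\sqrt G)$ members of $D\setminus\{N\}$ that include a superset of every losing coalition that is not poor. Add the poor coalitions to obtain $C$. The losing family of $\Gamma(N,C)$ lies between $L$ and $D$, and $|C|$ satisfies the required bound.

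{\em The lower bounds.} We use the counting argument for approximate membership testers~\cite{Carter}. Take $R=\lceil\rho'\sqrt n\rceil$ with a fixed $\rho'>\rho$. The band $\mathcal B$ formed by the $R$ middle layers has measure at least $\eps+2\eta$ for some constant $\eta>0$. Draw $M=\lfloor\eta2^n/V_R\rfloor$ members of $\mathcal B$ independently and uniformly. Let a coalition win if it lies above $\mathcal B$ or contains a drawn coalition. The winners in $\mathcal B$ have measure at most $\eta$.

A system that accepts all winners and has error at most $\eps$ must reject a part of $\mathcal B$ of measure at least $\eta$, while accepting every drawn coalition. A fixed system does so with probability at most $e^{-\eta M}$. By (T1), if $s\le\eta M/n^2$, there is a draw for which no system of size at most $s$ succeeds. This proves the lower bound for $d_n^W(\eps)$ when $\rho'$ tends to $\rho$.

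For $d_n^L(\eps)$, let a coalition lose if it lies below $\mathcal B$ or is contained in a drawn coalition. The same argument applies with acceptance and rejection interchanged.
\end{proof}

By (\ref{eq:K}), the formula for $\log_2d_n^W(\eps)$ is the same as the formula for covering codes of radius $\rho(\eps)\sqrt n$. For two-sided errors, we combine Theorems~\ref{thm:second} and~\ref{thm:onesided} with $d_n(\eps)\le d_n^W(\eps)$.

\begin{corollary}
\label{cor:both}
For every fixed $0<\eps<1/2$,
$$2^{n-O(\sqrt n\log^8n)}\le d_n(\eps)\le2^{n-\Omega(\sqrt n\log n)}\enspace.$$
\end{corollary}

\section{Conclusion}

High dimension is not confined to a thin set of exceptional coalitions. Some games need exponentially many threshold functions for any fixed advantage over guessing, whatever the signs of the weights. With nonnegative weights, the worst-case cost of any fixed error $0<\eps<1/2$ is that of a covering code of radius $n^{1/2+o(1)}$.

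Some gaps remain. For arbitrary real weights, we have shown that the base of the exponential tends to $2$ as the error tends to $0$. We have not proved a $2^{n-o(n)}$ lower bound for a fixed two-sided error in that setting, because the proof of Lemma~\ref{lem:core} depends on monotonicity. We also leave open the correct power of the logarithm in Corollary~\ref{cor:both} and the factor $2$ between the constants for $d_n^L(\eps)$. Finally, our hard games are random, and it would be interesting to find natural voting rules with the same behavior.

\end{document}
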